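# A SHORT CONVERGENCE PROOF FOR THE NON-MONOTONE ADAPTIVE FILTER CONIC TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem for the filter conic trust region method of Zhao (2012). If the objective is bounded below, its gradient is Lipschitz continuous and the model data are bounded, then every run with infinitely many accepted steps satisfies $\liminf\|g_k\|=0$. The proof uses one elementary lemma, and needs neither bounded iterates nor a lower bound on the radius. Two companion statements, on finitely many accepted steps and on Q-superlinear convergence under the usual second order hypotheses, are false without a further condition. We prove them when the function value is at most the non-monotone reference value infinitely often.

**Keywords:** conic model, non-monotone, filter, trust region, global convergence.

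**2000 AMS Subject Classification:** 65K05; 90C30

## 1. Introduction

Our subject is the convergence of a trust region method for the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

with a continuously differentiable objective $f$. The notation is as follows.

(1): $\|\cdot\|$ is the Euclidean norm, or the matrix norm that it induces;

(2): $g=\nabla f$, and at an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

Conic models go back to Davidon (see [3]), and Di and Sun (see [5]) combined them with trust regions. In the form due to Ni (see [13]), the subproblem is

$$\min_s\ \varphi_k(s)=\frac{g_k^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2}\qquad\text{s.t.}\quad \|s\|\le\Delta_k,\quad |1-h_k^Ts|\ge\epsilon_0, \tag{2}$$

where $B_k$ is symmetric, $h_k\in R^n$ and $\epsilon_0\in(0,1)$.

Zhao (see [17]) joined (2) with the radius rule of Hei (see [10]), the reference value $C_k$ of Zhang and Hager (see [16]), and a filter. The main result there is the global convergence statement $\liminf\|g_k\|=0$ (Theorem 3.9), which comes after seven lemmas. Theorem 3.2 below contains it, with fewer assumptions.

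Filters were introduced by Fletcher and Leyffer (see [7]). The closest earlier proofs are those of Gould, Leyffer and Toint (see [8]) and Gould, Sainvitu and Toint (see [9]), whose pattern is followed in [17]. One bounds the filter entries in order to extract a convergent subsequence, bounds the radius from below, and sums the decreases. A lower bound on the radius also underlies the recent general analysis of Rieussec and Bastin (see [15]).

Mo, Liu and Yan (see [12]) used averaged reference values in a trust region method. For a method with finite memory and no filter, Ahookhosh and Ghaderi (see [1]) argue without a lower bound on the radius. They first establish that the function values and the reference values have the same limit.

Our proof needs none of these preparations. It rests on two observations.

- A *monotone* subsequence of filter entries serves as well as a convergent one, and it exists without any bound.
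- While the gradient stays away from zero, a late accepted step with a large radius takes $f$ a fixed distance below $\lim C_k$. Steps with a small radius cannot raise $f$. So $f$ stays that far below the limit of its own averages, which is impossible.

The individual tools are classical. Monotone subsequences give the usual proof of Dickson's lemma (see [6]). Lemma 3.1 is the Cauchy step argument (see [2]), applied to the linear part of the model. The use of the harmonic series comes from [16]. The local proof, for which [17] refers to [11], follows Dennis and Moré (see [4], and [14, Chapter 4]).

One correction to [17] is necessary. Its Lemma 3.2 asserts that $f_k\le C_k$ for all $k$, but a step accepted by the filter can violate this. As a result, its Theorem 3.8 (finitely many accepted steps) and Theorem 3.10 (superlinear rate) fail for the algorithm as written. We prove both when $f_k\le C_k$ for infinitely many $k$. The main theorem needs no such condition.

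Section 2 recalls the algorithm, Section 3 contains the proofs, Section 4 gives the counterexample, and Section 5 concludes.

## 2. The Algorithm

### 2.1. The R-Function

After an accepted step the radius is multiplied by a value of an R-function $R_{c_2}$, where $c_2\in(0,1)$ (see [10]). We need only that this function is positive and that, for constants $\gamma_2>0$ and $M>1+\gamma_2$,

$$1+\gamma_2\le R_{c_2}(t)\le M\qquad\text{for } t\ge c_2. \tag{3}$$

### 2.2. The Multi-dimensional Filter

The filter $\mathcal F$ is a list of gradients at earlier iterates. Fix $\gamma_g\in(0,1/\sqrt n)$.

**Definition 2.1.** *A vector $v$ is acceptable for $\mathcal F$ if every $u\in\mathcal F$ has a coordinate $j$ with*

$$|v_j|\le|u_j|-\gamma_g\|u\|. \tag{4}$$

*We say that $v$ dominates $u$ if $|v_j|\le|u_j|$ for all $j$.*

When a vector is added to $\mathcal F$, older entries that it dominates may be removed.

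### 2.3. The NAFCTR Algorithm

**Algorithm 2.2** (see [17])

Step 0: **Initialization.** Choose $x_0$, $B_0$, $h_0$, $\Delta_0>0$ and $\eta\in(0,1)$. Put $C_0=f_0$, $Q_0=1$, $c_1=1$, $\mathcal F=\emptyset$ and $k=0$.

Step 1: **Trial step.** Stop if $g_k=0$. Otherwise let $s_k$ solve (2), and put

$$Pred_k=-\varphi_k(s_k)>0,\qquad r_k=\frac{C_k-f(x_k+s_k)}{Pred_k}.$$

Step 2: **Acceptance.** If $r_k\ge\eta$, go to Step 4. If $r_k<\eta$ and $g(x_k+s_k)$ is acceptable for $\mathcal F$, add it to $\mathcal F$ and go to Step 4.

Step 3: **Rejection.** Put $c_1:=c_1/4$ and $\Delta_{k+1}=c_1\Delta_k$, and keep $x,C,Q,B,h$ unchanged. Increase $k$ by one and go to Step 1.

Step 4: **Update.** Put $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=R_{c_2}(r_k)\Delta_k$. Choose $B_{k+1}$, $h_{k+1}$ and $\eta_k\in[0,1]$, and put

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}. \tag{5}$$

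Increase $k$ by one and go to Step 1.

**Remark 2.3.**

(1): The index $k$ counts all trial steps, including rejected ones, as in the proof of [17, Theorem 3.8].

(2): We have set the stopping tolerance to zero. For a positive tolerance, the conclusion $\liminf\|g_k\|=0$ means finite termination.

## 3. Convergence Analysis

We make two assumptions.

**H1.** $f$ is bounded below, and $g$ is Lipschitz continuous with constant $L$.

**H2.** $\|B_k\|\le K$ and $\|h_k\|\le\overline\alpha$ for all $k$.

H1 is contained in Assumptions A1 and A3 of [17]. H2 consists of the standing bounds used there (see [17, Lemma 3.4]). We do not need a compact level set or the bound on $\|h_k\|\Delta_k$ in [17, (11)].

Let $T$ be the set of iterations with $r_k\ge\eta$, let $A$ be the set of iterations that add a vector to the filter, and let $S=T\cup A$ be the set of successful iterations. Since $Q_{k+1}\ge1$, (5) gives

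$$f_{k+1}\le C_{k+1}\le C_k\qquad\text{for } k\in T. \tag{6}$$

Put $\mu=\max\{\eta,c_2\}<1$.

**Lemma 3.1.** *Under H1 and H2 there is a constant $\kappa>0$ such that, with $\delta_k=\kappa\|g_k\|/(1+\|g_k\|)$,*

$$Pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\delta_k\}, \tag{7}$$

$$f_k-f(x_k+s_k)\ge\mu\,Pred_k\qquad\text{if } \Delta_k\le\delta_k. \tag{8}$$

**Proof.** Let $c=\overline\alpha/\epsilon_0+K/(2\epsilon_0^2)+L/2$. Choose $\kappa>0$ with $\kappa\overline\alpha\le1-\epsilon_0$ and $2c\kappa\le1-\mu$. If $\|s\|\le\delta_k$, then $1-h_k^Ts\ge\epsilon_0$, and hence

$$|\varphi_k(s)-g_k^Ts|+|f(x_k+s)-f_k-g_k^Ts|\le c(1+\|g_k\|)\|s\|^2\le\frac{1-\mu}{2}\|g_k\|\|s\|.$$

Applied to the feasible point $s=-\min\{\Delta_k,\delta_k\}\,g_k/\|g_k\|$, this gives (7). If $\Delta_k\le\delta_k$, it also applies to $s=s_k$, and gives

$$|f_k-f(x_k+s_k)-Pred_k|\le\frac{1-\mu}{2}\|g_k\|\Delta_k\le(1-\mu)Pred_k.$$

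This proves (8). $\square$

**Theorem 3.2.** *Suppose that H1 and H2 hold and Algorithm 2.2 does not stop. If $|S|=\infty$, or if $f_k\le C_k$ for infinitely many $k$, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*When $|A|=\infty$, the conclusion holds without H1 and H2.*

**Proof.** Suppose, to the contrary, that $\|g_k\|\ge\epsilon>0$ for all $k$.

*(i) The set $A$ is finite.* Otherwise the vectors added to the filter have a subsequence $v^1,v^2,\dots$ along which each of the $n$ sequences $(|v^i_j|)_i$ is monotone. Each of these is non-decreasing or convergent, so for large $i$,

$$|v^{i+1}_j|>|v^i_j|-\gamma_g\epsilon\qquad\text{for all } j.$$

When $v^{i+1}$ was tested, the filter contained $v^i$ or an entry dominating it. That entry has norm at least $\epsilon$, so (4) fails for it in every coordinate, a contradiction. Neither H1 nor H2 has been used so far.

*(ii) There are infinitely many long iterations.* By the hypothesis and (6), there is an index $k_0$, larger than every element of $A$, with $f_{k_0}\le C_{k_0}$. From $k_0$ on, (6) shows that $f_k\le C_k$ and that $C_k$ is non-increasing. By H1, $C_k$ has a finite limit $C_*$. Put $\delta=\kappa\epsilon/(1+\epsilon)\le\delta_k$. For $k\ge k_0$, (8) and (3) give

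$$\Delta_k\le\delta\quad\Longrightarrow\quad k\in T,\quad f_{k+1}\le f_k,\quad (1+\gamma_2)\Delta_k\le\Delta_{k+1}\le M\Delta_k. \tag{9}$$

Call $k\ge k_0$ *long* if $k\in T$ and $\Delta_k>\delta/M$. Start at any index beyond $k_0$. Each rejection divides the radius by at least $4$, so by (9) we reach an iteration in $T$. If it is not long, then by (9) the radius grows until it lies in $(\delta/M,\delta]$, and that iteration is long.

*(iii) The function values stay below $C_*$.* Put $b=\eta\epsilon\delta/(4M)$. For $k\ge k_0$, (7) and (9) give

$$f_{k+1}\le C_k-2b\quad\text{if $k$ is long},\qquad f_{k+1}\le f_k\quad\text{otherwise}.$$

Choose a long $p$ with $C_p\le C_*+b$. By induction, $f_{k+1}\le C_*-b$ for all $k\ge p$. If $k\ge p$ is the $i$-th successful iteration of the run, then $Q_{k+1}\le i+1$, so (5) yields

$$C_k-C_{k+1}\ge\frac{b}{i+1}.$$

Summing over all large $i$ gives $C_k\to-\infty$, a contradiction. $\square$

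Theorem 3.9 of [17] is the case $|A|=\infty$, $|T|<\infty$. Theorem 3.2 also covers $|T|=\infty$, the subject of [17, Lemma 3.7].

Theorem 3.8 of [17] is printed with the hypothesis $|T|=+\infty$, but its proof shows that $|S|<\infty$ is meant. In that case Theorem 3.2 shows that the last iterate is critical, provided that $f_k\le C_k$ there. Only the last iterate enters the argument, so Lipschitz continuity of $g$ near it suffices, after decreasing $\kappa$. This holds whenever $f$ is twice continuously differentiable.

We turn to the rate of convergence.

**Theorem 3.3.** *Suppose that H1 and H2 hold, Algorithm 2.2 does not stop, and $f_k\le C_k$ for infinitely many $k$. Let $x_k\to x^*$ with $g(x^*)=0$. Let $f$ be twice continuously differentiable near $x^*$, with $G=\nabla^2f(x^*)$ positive definite. If the trial steps satisfy*

$$\lim_{k\to\infty}\frac{\|(B_k-\nabla^2f(x_k))s_k\|}{\|s_k\|}=0, \tag{10}$$

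*then $x_k\to x^*$ Q-superlinearly.*

**Proof.** Put $w_k=s_k/(1-h_k^Ts_k)$. By (10), $B_kw_k=Gw_k+o(\|w_k\|)$. Since

$$g_k^Tw_k+\tfrac12w_k^TB_kw_k=\varphi_k(s_k)<0,$$

we get $\|w_k\|=O(\|g_k\|)\to0$. The inverse relation $s_k=w_k/(1+h_k^Tw_k)$ then gives $\|s_k\|=O(\|g_k\|)$ and $w_k=s_k+O(\|s_k\|^2)$. Consequently both $\varphi_k(s_k)$ and $f(x_k+s_k)-f_k$ have the form

$$g_k^Ts_k+\tfrac12s_k^TGs_k+o(\|s_k\|^2).$$

Moreover $\|s_k\|\le\Delta_k$ and $\|s_k\|=O(\delta_k)$, so (7) gives $\|s_k\|^2=O(Pred_k)$. Therefore $f_k-f(x_k+s_k)\ge\mu\,Pred_k$ for all large $k$.

For such $k$, the inequality $f_k\le C_k$ implies $r_k\ge\mu$. It thus implies $k\in T$, $\Delta_{k+1}\ge\Delta_k$ and, by (6), $f_{k+1}\le C_{k+1}$. By induction these hold for all large $k$.

Since $s_k\to0$, both constraints in (2) are eventually inactive. Then $w_k$ is a local minimizer of $g_k^Tw+\frac12w^TB_kw$, so $g_k+B_kw_k=0$. It follows that

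$$g_{k+1}=g_k+Gs_k+o(\|s_k\|)=g_k+B_kw_k+o(\|s_k\|)=o(\|g_k\|).$$

As $G$ is nonsingular, $\|g_k\|$ and $\|x_k-x^*\|$ are of the same order. Hence $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. $\square$

**Remark 3.4.**

(1): The subproblem may be solved inexactly. Theorem 3.2 needs only a feasible step satisfying (7). The factor $\frac12$ there can be any fixed $\tau>0$: decrease $\kappa$ so that $c\kappa\le\tau(1-\mu)$, and rescale $b$. Under H2 this covers every solver that achieves the decrease stated in [17, Lemma 3.3]. Theorem 3.3 needs in addition that a step in the interior of the feasible set be stationary for $\varphi_k$. This is true of any dogleg rule that returns either the conic Newton point or a boundary point.

(2): One can enforce $f_k\le C_k$ for all $k$ by replacing $C_{k+1}$ with $\max\{C_{k+1},f_{k+1}\}$ after (5). The same device is used in [1]. By (6) it acts only at iterations in $A$, where our proofs do not use the formula for $C_{k+1}$. Both theorems therefore hold for this variant, and their hypothesis on $C_k$ is automatic.

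## 4. A Counterexample

We show that the condition on $C_k$ cannot be omitted from Theorem 3.3, or from the case $|S|<\infty$ of Theorem 3.2.

Let $n=1$. Take a $C^\infty$ function with

$$f(x)=\tfrac12x^2\ \text{ for } x\notin(\tfrac32,\tfrac52),\qquad f(2)=-\tfrac34,\qquad f'(2)=2.$$

It is coercive and $f''$ is bounded, so Assumptions A1–A3 of [17] hold. Take $x_0=2$, $\Delta_0=1$, $B_k=1$, $h_k=0$ and $\eta_k=1$. Take an R-function equal to $\frac12$ on $(-\infty,c_2)$, as [17, Definition 2.1] permits. In both runs below, the update formulas of [17, Section 4] produce exactly these $B_k$ and $h_k$.

The first trial point is $1$. Here $r_0<0$, but the empty filter accepts the point. Thus

$$x_1=1,\qquad \Delta_1=\tfrac12,\qquad \mathcal F=\{1\},\qquad C_1=-\tfrac18<\tfrac12=f_1.$$

*A run that stalls.* Let $\gamma_g=\frac34$. Every trial point from $x_1$ lies in $[\frac12,1)$. There $f>0>C_1$, so the ratio test fails. Also $|g|\ge\frac12>1-\gamma_g$, so the filter test fails. The algorithm stays at $x_1$ forever, although $g(x_1)=1$.

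*A run that converges linearly.* Let $\gamma_g\le\frac12$. We claim that $x_k=2^{1-k}$ and $\Delta_k=2^{-k}$ for all $k$. Suppose that this holds up to an index $k\ge1$. Then

$$(k+1)C_k=\sum_{j=0}^kf_j<-\frac34+\frac23<0.$$

The trial point is $x_k/2$, so $r_k<0$. The filter accepts it, since $x_k/2\le(1-\gamma_g)x_j$ for $1\le j\le k$. The radius is then halved, which proves the claim.

In this run $x_k\to0$, $f''(0)=1$, and the quotient in (10) vanishes for $k\ge1$. Assumption A5 of [17], that the Newton step is taken whenever it fits in the trust region, holds because $|g_k|>\Delta_k$ for all $k$. So all hypotheses of [17, Theorem 3.10] are met, yet $x_{k+1}/x_k=\frac12$.

## 5. Conclusions

Under H1 and H2, every run of the method with infinitely many accepted steps satisfies $\liminf\|g_k\|=0$. The proof consists of one linearization estimate, a monotone subsequence, and an induction that keeps $f_k$ below $\lim C_k$. The statements on finitely many accepted steps and on the superlinear rate need an additional condition. It suffices that $f_k\le C_k$ infinitely often, and a one-line change in the update of $C_k$ guarantees this.
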